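# Exact order of calmness and outer limits of subdifferentials for analytic convex systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many convex inequalities under right-hand side perturbations, analytic near a given boundary point of the feasible set. No constraint qualification is imposed. We prove that the best Hölder order of calmness is $1/N$, where $N$ is $1$ or an even integer, and we determine $N$ by a finite recursion. For rational polynomials of fixed degree and a rational feasible point, the recursion runs in polynomial time. At this order we obtain exact formulas for the calmness modulus and for the outer limit of subdifferentials of the $N$-th root of the max-function. The formulas involve a convex polynomial model and the active index sets at nearby feasible points. We deduce the exact order and modulus of calmness of the optimal set of an analytic convex program under linear perturbations of its objective.

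## 1. Introduction

Our object is the feasible set mapping
$$\mathcal F(b):=\{x\in\mathbb R^n:\ f_i(x)\le b_i,\ i=1,\dots,m\}$$
in the following setting:

- $\mathbb R^n$ carries any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The corresponding distances are $d$ and $d_*$.
- Perturbations of $b$ are measured in $\|\cdot\|_\infty$.
- A parameter $\bar b$ and a boundary point $\bar x$ of $F:=\mathcal F(\bar b)$ are fixed.
- Each $f_i:\mathbb R^n\to\mathbb R$ is *convex*, and *real analytic near* $\bar x$.

This covers convex polynomials, log-sum-exp functions, and second-order cone constraints away from the apex.

**Definition 1.** Let $\alpha>0$. The mapping $\mathcal F$ is *calm of order* $\alpha$ at $(\bar b,\bar x)$ if, for some $\kappa\ge0$,
$$d(x,F)\le\kappa\|b-\bar b\|_\infty^\alpha\quad\text{for all }(b,x)\in\operatorname{gph}\mathcal F\text{ near }(\bar b,\bar x).$$
The infimum of these constants is denoted by $\operatorname{clm}_\alpha\mathcal F(\bar b,\bar x)$.

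With $g_i:=f_i-\bar b_i$ and $g:=\max_i g_i$, one has
$$\operatorname{clm}_\alpha\mathcal F(\bar b,\bar x)=\limsup_{x\to\bar x,\ g(x)>0}\frac{d(x,F)}{g(x)^\alpha}.\tag{1}$$
At order one, Kruger, Ngai and Théra [12] proved that
$$\operatorname{clm}_1\mathcal F(\bar b,\bar x)=\Big[d_*\Big(0,\limsup_{x\to\bar x,\ g(x)>0}\partial g(x)\Big)\Big]^{-1}.\tag{2}$$

Without a Slater point, the outer limit in (2) may contain the origin. The formula then says nothing about how fast the feasible set moves. We determine the correct order, the modulus at that order, and the outer limit that replaces the one in (2).

## 2. Antecedents and main goals

For linear systems, the modulus was computed in [6]. Cánovas, Henrion, López and Parra [5], whose work is our starting point, described the outer limit in (2) as a union of faces of $\partial g(\bar x)$. For nonlinear systems they obtained inner and outer estimates, which were refined in [8, 14]. The role of nearby boundary points at order one goes back to [10, 19]. A formula using second derivatives was recently proposed in [4]; see Remark 2.

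For other orders, the best exponent is known to be rational by general results on Łojasiewicz exponents [1]. The literature on convex systems provides *admissible* exponents.

- Wang and Pang [18] obtained exponents of the form $2^{-s}$ for convex quadratics.
- Li [13] and Borwein, Li and Yao [2] bounded the exponent for convex polynomials in terms of $n$ and the degree $d$.
- The preprint [9] improves these bounds to $d^{-s}$, with $s\le\min\{m,n\}$.
- Subdifferential estimates of Hölder moduli are given in [11].

These results do not identify the best exponent of a general system, nor its constant. In Example 1 below, a bound of the form $d^{-s}$ gives at best $1/36$, whereas the true order is $1/24$.

In the setting of Section 1 we prove the following.

1. The best order is $1/N$, where $N$ is the integer produced by Definition 2. The modulus at this order has an exact formula (Theorem 1).
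2. For polynomials of degree at most $d$, the possible values of $N$ are exactly the products of at most $\min\{m,n\}$ even integers in $[2,d]$ (Corollary 1).
3. The outer limit of $\partial g^{1/N}$ has an exact description, and (2) extends to it with no loss in the constant (Theorem 2).

Section 6 applies these results to convex programs.

Two earlier ideas enter the construction. For a single convex function of finite type, Schulz [17] used the subspaces defined by orders of vanishing to extract a weighted homogeneous principal part. Removing implicit equalities step by step is the facial reduction of [3]. We combine the two, performing the reductions in increasing order of cost, as in a shortest path algorithm. The resulting principal parts always define a bounded set with a Slater point. Consequently we need no nondegeneracy hypothesis of the kind used with Newton polyhedra [7].

## 3. The type of a system and its model

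We translate so that $\bar x=0$. For use in Section 6, we allow some constraints to remain unperturbed. Fix a nonzero $\beta\in\{0,1\}^m$, and assume that the constraints with $\beta_i=0$ have a common Slater point $z^0$. If there are no such constraints, take $z^0=0$. Put
$$F_t:=\{x:\ g_i(x)\le\beta_it,\ i=1,\dots,m\},\qquad g(x):=\inf\{t\in\mathbb R:\ x\in F_t\}.$$
Thus $F_0=F$, and $g$ is convex with values in $\mathbb R\cup\{+\infty\}$. The setting of Section 1 is $\beta=(1,\dots,1)$, where the assumption is void. Set convergence is understood in the Painlevé–Kuratowski sense [16].

Let $T(p)$ be the set of active indices at $p\in F$, and let $T:=T(0)$. For $i\in T$ write
$$g_i(x)=a_i'x+q_i(x),\qquad a_i:=\nabla g_i(0),$$
and put $C:=\{z: a_i'z\le0,\ i\in T\}$.

Each $q_i$ is convex and nonnegative. Hence the order of vanishing $\operatorname{ord}_i(z)$ of $s\mapsto q_i(sz)$ at $0$ belongs to $\{2,4,6,\dots,\infty\}$. The sets
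$$Z_i(e):=\{z:\ \operatorname{ord}_i(z)>e\}$$
are linear subspaces, because $2q_i(sz+sw)\le q_i(2sz)+q_i(2sw)$.

**Definition 2.** Set $V_0=W_0:=\mathbb R^n$. For $k=1,2,\dots$ define
$$W_k:=\{z:\ \nu_i\operatorname{ord}_i(z)>k\text{ for every }i\text{ that already has a level }\nu_i\},$$
$$V_k:=\operatorname{span}(C\cap W_k).$$
Then assign the *level* $\nu_i:=k$ to each $i\in T$ that has no level yet and satisfies $a_i\perp V_k$. Indices that never receive a level have $\nu_i:=\infty$. Finally, put
$$L:=\bigcap_kV_k,\qquad N:=\min\{k\ge1: V_k=L\},\qquad E:=\{i\in T:\nu_i<\infty\}.$$
We call $N$ the *type* of the system at $\bar x$.

Both sequences of subspaces are decreasing, and $\nu_i\le N$ for $i\in E$. Since $\operatorname{ord}_i\ge2$,
$$V_k\subset W_k=\{z:\ \nu_i\operatorname{ord}_i(z)>k\text{ for all }i\in E\}.\tag{3}$$
Each $\operatorname{ord}_i$ takes at most $n$ finite values, so at most $mn+1$ values of $k$ need to be examined. By (3) and analyticity,
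$$g_i=q_i=0\quad\text{on }L\text{ near }0,\qquad i\in E.\tag{4}$$

**Example 1.** Consider, at the origin of $\mathbb R^3$,
$$x_1^2+x_2^6\le0,\qquad x_2^2-x_1\le0,\qquad x_3^6+x_2\le0.$$
The recursion gives
$$V_1=\mathbb R^3,\quad V_2=\{z_1=0\},\quad V_4=\{z_1=z_2=0\},\quad V_{24}=\{0\},$$
with levels $1,2,4$ and type $N=24$. The first constraint alone forces $x_2=0$, at cost $6$. The first two together do so at the lower cost $2\cdot2$.

Choose subspaces $X_k$ with $V_{k-1}=X_k\oplus V_k$ for $1\le k\le N$. Then
$$\mathbb R^n=X\oplus L,\qquad X:=X_1\oplus\dots\oplus X_N.$$
Let $\pi_k$ be the corresponding projection onto $X_k$. Define dilations of $X$ by
$$\delta_tu:=\sum_{k=1}^Nt^{1/k}\pi_ku,\qquad t>0.$$
Note that $t^{-1/N}\delta_t\to\pi_N$ as $t\downarrow0$.

**Lemma 1.** *For $i\in E$ and $u\in X$, the limit $P_i(u):=\lim_{t\downarrow0}t^{-1/\nu_i}g_i(\delta_tu)$ exists, and*
$$P_i(u)=a_i'\pi_{\nu_i}u+Q_i(u).$$
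*Here $Q_i$ is a nonnegative convex polynomial without constant or linear terms, and $Q_i(\delta_tu)=t^{1/\nu_i}Q_i(u)$. Moreover,*
$$t_r^{-1/\nu_i}g_i(p^r+\delta_{t_r}u^r)\to P_i(u)\tag{5}$$
*whenever $t_r\to0^+$, $L\ni p^r\to0$ and $X\ni u^r\to u$.*

*Proof.* Since $a_i\perp V_{\nu_i}$, the linear part has the stated limit.

By (3), $\pi_ku\in V_{k-1}$ implies $\nu_i\operatorname{ord}_i(\pi_ku)\ge k$. Convexity therefore gives
$$0\le q_i(\delta_tu)\le\frac1N\sum_kq_i(Nt^{1/k}\pi_ku)=O(t^{1/\nu_i}).$$
Taylor's formula of order $N$ writes $q_i(\delta_tu)$ as a finite sum of powers of $t$ with coefficients polynomial in $u$, plus a remainder that is $o(t)$ uniformly on bounded sets. By the preceding estimate, the coefficients of all powers below $1/\nu_i$ vanish. Thus $t^{-1/\nu_i}q_i\circ\delta_t$ converges locally uniformly to a polynomial $Q_i$, which has the stated properties.

Fix $\lambda\in(0,1)$. For large $r$, (4) gives $q_i(\pm p^r/\lambda)=0$. By convexity, for every $y$,
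$$(1+\lambda)\,q_i\Big(\frac y{1+\lambda}\Big)\le q_i(p^r+y)\le(1-\lambda)\,q_i\Big(\frac y{1-\lambda}\Big).$$
Take $y=\delta_{t_r}u^r$ and divide by $t_r^{1/\nu_i}$. Letting $r\to\infty$ and then $\lambda\downarrow0$ proves (5). ∎

**Definition 3.** For $i\in T$, let $\varepsilon_i:=\beta_i$ if $\min\{\nu_i,N\}=1$, and $\varepsilon_i:=0$ otherwise. The *model* of the system and its *shadow* are
$$K:=\{u\in X:\ P_i(u)\le\varepsilon_i,\ i\in E\},\qquad M:=\pi_NK.$$

The next lemma is the reason that the recursion gives the exact order. Strict feasibility of the model shows that the dilations are not too large, and boundedness shows that they are not too small.

**Lemma 2.**

*(i) There is $z^\circ\in L$ with $a_j'z^\circ<0$ for all $j\in T\setminus E$.*

*(ii) There is $u^\circ\in X$ with $P_i(u^\circ)<\varepsilon_i$ for all $i\in E$.*

*(iii) The set $K$ is compact and convex, and contains $0$.*

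*Proof.* For $k\ge1$ choose $z^k\in\operatorname{ri}(C\cap W_k)$. If $a_i'z^k=0$, then $a_i$ vanishes on $C\cap W_k$, and hence on $V_k$. Therefore
$$a_i'z^k<0\quad\text{whenever }\nu_i>k.\tag{6}$$

(i) Take $z^\circ:=z^N$.

(ii) Put $y:=\sum_{k=1}^N\pi_kz^{k-1}$. Let $i\in E$ have $\varepsilon_i=0$ and level $k$. Since $z^{k-1}-\pi_kz^{k-1}\in V_k$,
$$a_i'\pi_ky=a_i'z^{k-1}<0.$$
For $k\ge2$ this inequality is (6). For $k=1$ we have $\beta_i=0$, so $a_i'z^0\le g_i(z^0)<0$. Hence $P_i(sy)=s\,a_i'\pi_ky+O(s^2)<0$ for small $s>0$. The inequalities with $\varepsilon_i=1$ are also strict for small $s$.

(iii) Clearly $K$ is closed and convex and contains $0$. Suppose $su\in K$ for all $s>0$. We show that $u=0$.

For $i\in E$, the polynomial $s\mapsto Q_i(su)$ is nonnegative, has no terms of degree below two, and grows at most linearly as $s\to+\infty$. It is therefore zero, and
$$Q_i(u)=0,\qquad a_i'\pi_{\nu_i}u\le0.$$

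The zero set of $Q_i$ is convex and contains $0$. As $Q_i$ is a polynomial, this set contains the whole line spanned by each of its points, so it is a subspace. It is invariant under $\delta_2$, whose eigenspaces are the nonzero $X_k$. Consequently $Q_i(\pi_ku)=0$ for every $k$. This means that $q_i(t^{1/k}\pi_ku)=o(t^{1/\nu_i})$, that is, $\nu_i\operatorname{ord}_i(\pi_ku)>k$. Thus $\pi_ku\in W_k$.

We also have $a_i'\pi_ku=0$ when $\nu_i<k$, and $a_i'\pi_ku\le0$ when $\nu_i=k$. By (6), $\pi_ku+\lambda z^k\in C\cap W_k$ for large $\lambda$. Hence $\pi_ku\in V_k\cap X_k=\{0\}$ for every $k$. ∎

For $E\subset I\subset T$ define
$$R_I:=\{z\in L:\ a_j'z\le0,\ j\in I\setminus E\},$$
$$M_I:=\{y\in L+M:\ a_j'y\le\varepsilon_j,\ j\in I\setminus E\}.$$
We write $R_I^\circ$ for the polar cone of $R_I$, and $\mathcal N_F(p)$ for the normal cone to $F$ at $p$.

**Lemma 3.**

*(i) There is $R>0$ such that, for $p\in L$ near $0$ and small $t>0$, every $u\in X$ satisfying $g_i(p+\delta_tu)\le\beta_it$ for all $i\in E$ has $\|u\|<R$.*

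*(ii) We have $\operatorname{aff}F=L$. Near $0$, the set $F$ coincides with $\{p\in L: g_j(p)\le0,\ j\in T\setminus E\}$.*

*(iii) There is $c_0$ such that $d(x,F)\le c_0t^{1/N}$ for small $t\ge0$ and $x\in F_t$ near $0$.*

*(iv) If $F\ni p^r\to0$ and $T(p^r)=I$ for all $r$, then $\mathcal N_F(p^r)\to R_I^\circ$.*

*Proof.* (i) Take $R>\max_{u\in K}\|u\|$, and suppose there are counterexamples with $p^r\to0$ and $t_r\to0$. By (4) and convexity, we may shrink $u^r$ to norm $R$. By (5), any cluster point of $(u^r)$ lies in $K$, a contradiction.

(ii) Let $p+y\in F$ be near $0$, with $p\in L$ and $y\in X$. By (i), $\delta_t^{-1}y$ stays bounded as $t\downarrow0$, so $y=0$. Convexity gives $F\subset L$, and (4) gives the local description. For small $s>0$, the point $sz^\circ$ is interior to $F$ relative to $L$.

(iii) By (i), $x$ is within $O(t^{1/N})$ of its component $p\in L$. Hence $g_j(p)\le O(t^{1/N})$ for $j\in T\setminus E$. Near $0$, the derivatives of these functions in the direction $z^\circ$ are bounded above by a negative constant. Thus $p+\lambda t^{1/N}z^\circ\in F$ for a sufficiently large fixed $\lambda$.

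(iv) By (ii) and the Slater condition in $L$,
$$\mathcal N_F(p^r)=L^\perp+\operatorname{cone}\{\nabla g_j(p^r): j\in I\setminus E\},$$
while $R_I^\circ=L^\perp+\operatorname{cone}\{a_j: j\in I\setminus E\}$. Keeping the multipliers fixed shows that each element of $R_I^\circ$ is a limit of normals. Conversely, pairing with $z^\circ$ shows that a bounded sequence of normals has bounded multipliers. Its cluster points therefore lie in $R_I^\circ$. ∎

We can now describe the perturbed feasible sets at scale $t^{1/N}$ around moving feasible points.

**Proposition 1.** *Let $F\ni p^r\to0$ and $\rho_r\to0^+$. Suppose that $-g_j(p^r)/\rho_r\to\gamma_j\in[0,\infty]$ for each $j\in T\setminus E$. Then, for every $s\ge0$, the sets*
$$Y_r(s):=\rho_r^{-1}\big(F_{(s\rho_r)^N}-p^r\big)$$
*converge to*
$$Y(s):=\{y\in L+sM:\ a_j'y\le\gamma_j+s\varepsilon_j,\ j\in T\setminus E\}.$$

*Proof.* Put $t_r:=(s\rho_r)^N$. If $y^r\to y$ and $j\in T\setminus E$, then
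$$g_j(p^r+\rho_ry^r)/\rho_r\to a_j'y-\gamma_j,\qquad \beta_jt_r/\rho_r\to s\varepsilon_j.\tag{7}$$

Let $s>0$, and suppose that $Y_r(s)\ni y^r\to y$ along a subsequence. Write the $X$-component of $p^r+\rho_ry^r$ as $\delta_{t_r}u^r$. By Lemma 3(i) and (5), $(u^r)$ has a cluster point $u\in K$. The $X$-component of $y$ is then $s\pi_Nu$. Together with (7), this gives $y\in Y(s)$.

Conversely, let $y=z+s\pi_Nu\in Y(s)$, with $z\in L$ and $u\in K$. Moving $z$ slightly along $z^\circ$, and then $u$ slightly towards $u^\circ$, makes all the inequalities defining $Y(s)$ and $K$ strict. Inner limits are closed, so it suffices to treat this case. By (5) and (7),
$$x^r:=p^r+\rho_rz+\delta_{t_r}u\in F_{t_r}$$
for large $r$, and $(x^r-p^r)/\rho_r\to y$.

For $s=0$, use the same argument with Lemma 3(ii), omitting $u$. ∎

## 4. The calmness modulus

In this section and the next we assume that $0$ is a limit of points with $0<g(x)<\infty$. Limits subject to $g(x)>0$ are taken over such points. For $\beta=(1,\dots,1)$, the assumption just says that $\bar x\in\operatorname{bd}F$.

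Let $\mathcal A$ be the family of sets $I$ for which there is a sequence $F\ni p^r\to0$ with $T(p^r)=I$. Then $T\in\mathcal A$, and every $I\in\mathcal A$ satisfies $E\subset I\subset T$. For such a sequence, two choices of scale in Proposition 1 will be useful.

- *Fine scales:* if $\rho_r=o(|g_j(p^r)|)$ for all $j\in T\setminus I$, then $Y(0)=R_I$ and $Y(1)=M_I$.
- *Coarse scales:* if $\|p^r\|=o(\rho_r)$, then $Y(1)=M_T$.

**Theorem 1.** *The number*
$$\kappa:=\limsup_{x\to\bar x,\ g(x)>0}\frac{d(x,F)}{g(x)^{1/N}}$$
*is positive and finite, and*
$$\kappa=\max_{I\in\mathcal A}\ \sup_{y\in M_I}d(y,R_I).\tag{8}$$
*In particular, in the setting of Section 1, $\mathcal F$ is calm of order $\alpha$ at $(\bar b,\bar x)$ if and only if $\alpha\le1/N$, and $\operatorname{clm}_{1/N}\mathcal F(\bar b,\bar x)=\kappa$.*

*Proof.* Finiteness follows from Lemma 3(iii).

Let $I\in\mathcal A$ and $y\in M_I\setminus R_I$. At fine scales, Proposition 1 gives $y^r\in Y_r(1)$ with $y^r\to y$. The points $x^r:=p^r+\rho_ry^r$ satisfy $g(x^r)\le\rho_r^N$ and
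$$d(x^r,F)/\rho_r=d(y^r,Y_r(0))\to d(y,R_I)>0.$$
This proves "$\ge$" in (8).

For the converse, let $(x^r)$ realize the upper limit defining $\kappa$. Put $\rho_r:=g(x^r)^{1/N}$, and let $p^r$ be a nearest point to $x^r$ in $F$. By separation there is $v^r\in\mathcal N_F(p^r)$ with
$$\|v^r\|_*=1,\qquad (v^r)'(x^r-p^r)=d(x^r,F).$$
Pass to a subsequence along which $T(p^r)=I$, the limits $\gamma_j$ exist, $v^r\to v$, and $(x^r-p^r)/\rho_r\to y$. Then $v\in R_I^\circ$ by Lemma 3(iv). Also $y\in Y(1)\subset M_I$, since $\gamma_j=0$ on $I\setminus E$. Hence $\kappa=v'y\le d(y,R_I)$.

It remains to prove positivity. If $N=1$, it follows from the local Lipschitz continuity of $g$ on its domain. If $N>1$, then $X_N\ne\{0\}$. By Lemma 2(ii), $K$ has interior in $X$, so $\pi_Nu\ne0$ for some $u\in K$. For large $\lambda$, the point $\pi_Nu+\lambda z^\circ$ lies in $M_T\setminus L$, and (8) gives $\kappa>0$.

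The last assertion follows from (1). ∎

**Corollary 1.** *In the setting of Section 1 the following hold.*

*(i) $N$ is a product of at most $\min\{m,n-\dim F\}$ even integers, which are finite values of $\operatorname{ord}_i$ for distinct indices $i$. For systems of $m$ convex polynomials of degree at most $d$ in $n$ variables, the possible types are exactly the products of at most $\min\{m,n\}$ even integers in $[2,d]$. The empty product is allowed.*

*(ii) If the $f_i$ are analytic near every point of $F$, then $N$ does not depend on $\bar x$.*

*(iii) For convex polynomials of fixed degree with rational coefficients, and rational $(\bar b,\bar x)$, the type is computable in polynomial time.*

*Proof.* (i) Call $k\ge2$ a *jump* if $V_k\ne V_{k-1}$. At a jump we have $W_k\ne W_{k-1}$, so $k=\nu_i\operatorname{ord}_i(z)$ for some $i$ and $z$. Each finite level is either $1$ or a jump, and the same is true of $N$. Iterating gives the factorization.

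The indices used are distinct because their levels strictly decrease. There are at most $n-\dim L$ jumps. For polynomials, finite orders do not exceed $d$. Conversely, for even $e_1,\dots,e_s$, the familiar chain
$$x_1^{e_1}\le0,\qquad x_l^{e_l}-x_{l-1}\le0\quad(2\le l\le s)$$
has type $e_1\cdots e_s$, and linear systems have type $1$.

(ii) If $\dim F=n$, then $L=\mathbb R^n$ and the type is $1$ everywhere. Otherwise every point of $F$ is a boundary point. Suppose $N>1$. Since $M_T\not\subset L$, Proposition 1 with $p^r=0$ gives $t_r\to0^+$ and $x^r\in F_{t_r}$ such that $x^r\to0$ and $d(x^r,L)\ge ct_r^{1/N}$, with $c>0$.

For $p\in F$ and $\lambda\in(0,1)$, the points $(1-\lambda)p+\lambda x^r$ belong to $F_{t_r}$ and are at distance at least $\lambda ct_r^{1/N}$ from $F$. Since $\lambda$ can be arbitrarily small, no order above $1/N$ is valid at $p$. Thus the type at $p$ is at least $N$, and symmetry gives equality.

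(iii) On $Z_i(e-1)$, the Taylor form $H$ of degree $e$ of $q_i$ equals $\lim_{s\downarrow0}s^{-e}q_i(s\,\cdot)$. It is therefore convex and nonnegative there, and its zero set is $Z_i(e)$. A finite convex function that vanishes on a line is invariant along that line. With Euler's identity, this gives
$$Z_i(e)=\{z\in Z_i(e-1):\ \nabla H(y)'z=0\text{ for all }y\in Z_i(e-1)\}.$$
Comparing coefficients in $y$ yields a linear system. Starting from $Z_i(1)=\mathbb R^n$, at most $d$ such steps give all the $Z_i(e)$.

Only $k=1$ and the values $k=\nu_ie$ with $e\le d$ need to be examined, in increasing order. Each $W_k$ is an intersection of the subspaces just computed. At most $m$ linear programs identify the $a_i$ that vanish on $C\cap W_k$, and these cut out $V_k$ in $W_k$. ∎

**Remark 1.** For convex quadratic systems, $N=2^s$, where $s$ is the number of strict inclusions in $V_1\supset V_2\supset V_4\supset\cdots$. Thus the exponent suggested by this facial reduction sequence is exact for every such system.

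## 5. Outer limits of subdifferentials

For $0<g(x)<\infty$ write $\partial g^{1/N}(x):=\frac1Ng(x)^{1/N-1}\partial g(x)$. Consider the closed set
$$\Omega:=\limsup_{x\to\bar x,\ g(x)>0}\partial g^{1/N}(x)$$
and the support functions $h_I(v):=\sup\{v'y: y\in M_I\}$, $I\in\mathcal A$.

Clearly $h_T\le h_I$. Since $R_I\subset M_I$, we have $h_I=\infty$ outside $R_I^\circ$. By (8),
$$h_I(v)\le\kappa\|v\|_*\quad\text{for }v\in R_I^\circ.\tag{9}$$

**Theorem 2.** *One has*
$$\Omega=\bigcup_{I\in\mathcal A}\{v:\ h_T(v)\le1\le h_I(v)<\infty\}\tag{10}$$
*and*
$$\kappa=[d_*(0,\Omega)]^{-1}.\tag{11}$$

*Proof. Step 1: the inclusion "$\subset$".* Let $x^r\to0$ and $\partial g^{1/N}(x^r)\ni v^r\to v$. Put $\rho_r:=g(x^r)^{1/N}$, and let $p^r$ be a nearest point to $x^r$ in $F$. Along a subsequence, Proposition 1 applies and $y^r:=(x^r-p^r)/\rho_r\to y\in Y(1)$.

The subgradient inequality gives $(v^r)'(w-y^r)\le(s^N-1)/N$ for $w\in Y_r(s)$. In the limit,
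$$v'(w-y)\le(s^N-1)/N\qquad(s\ge0,\ w\in Y(s)).$$
The mapping $Y$ has convex graph. We may therefore apply this inequality to $y+\lambda(w-y)\in Y(1+\lambda(s-1))$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ improves it to
$$v'(w-y)\le s-1\qquad(s\ge0,\ w\in Y(s)).\tag{12}$$
Since $sM_T\subset Y(s)$, letting $s\to\infty$ yields $h_T(v)\le1$. For later use, $s=0$ and $w=0$ give
$$\|v\|_*\lim_r d(x^r,F)/\rho_r\ge1.\tag{13}$$

By (12), $v$ is bounded above on the polyhedron $Y(0)$. It attains its maximum at some $w$, and $v'(y-w)\ge1$. Let $w^r$ be the Euclidean projection of $w+v$ onto $Y_r(0)$. These closed convex sets converge to $Y(0)$, so $w^r\to w$.

Along a further subsequence, the feasible points $p^r+\rho_rw^r$ have a fixed active set $I\in\mathcal A$. The vectors $w+v-w^r$ are normal to $F$ at these points, so $v\in R_I^\circ$ by Lemma 3(iv). By (7), $a_j'w=\gamma_j$ for $j\in I\setminus E$. Hence $y-w\in M_I$, and $1\le h_I(v)<\infty$.

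*Step 2: the inclusion "$\supset$".* Let $h_T(v)\le1\le h_I(v)<\infty$, and take $F\ni p^r\to0$ with $T(p^r)=I$. Fix $\eta>0$, and define the concave functions
$$\psi_r(x):=v'(x-p^r)-\eta\|x-p^r\|,\qquad\varphi_r(t):=\sup_{x\in F_t}\psi_r(x).$$

For large $r$, Lemma 3(iv) places $v$ within $\eta/2$ of $\mathcal N_F(p^r)$. By Lemma 3(iii), there is a constant $c_1$ such that
$$\psi_r(x)\le c_1t^{1/N}-\tfrac\eta2\|x-p^r\|$$
for small $t\ge0$ and $x\in F_t$ near $0$. The set $\{x\in F_t:\psi_r(x)\ge0\}$ is convex and contains $p^r$. For large $r$ and small $t$, all of it therefore lies within $2c_1t^{1/N}/\eta$ of $p^r$. Thus $\varphi_r(t)$ is attained in that ball, and $0\le\varphi_r(t)\le c_1t^{1/N}$. In particular, $\varphi_r$ is continuous for small $t\ge0$.

Put $h_I^\eta:=\sup_{y\in M_I}(v'y-\eta\|y\|)$, and define $h_T^\eta$ similarly. The rescaled maximizers are bounded. By Proposition 1, the ratio $\varphi_r(\rho_r^N)/\rho_r$ therefore tends to $h_I^\eta$ at fine scales and to $h_T^\eta$ at coarse scales.

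The number $\theta:=\min\{1,h_I^\eta\}$ lies between these two limits and tends to $1$ as $\eta\downarrow0$. Take $\eta$ small enough that $\theta>0$. By the intermediate value theorem, there are $\rho_r\to0^+$ with
$$\theta_r:=\varphi_r(\rho_r^N)/\rho_r\to\theta.$$

The function $\xi\mapsto\varphi_r(\xi^N)-\theta_r\xi$ vanishes at $0$ and at $\rho_r$, so it has a local extremum at some $\xi_r\in(0,\rho_r)$. Consequently $\mu_r:=\theta_r/(N\xi_r^{N-1})$ lies between the one-sided derivatives of $\varphi_r$ at $t_r:=\xi_r^N$. It is thus a supergradient, and it is positive for large $r$. If $x^r$ attains $\varphi_r(t_r)$, then
$$\psi_r(x)\le\psi_r(x^r)+\mu_r(g(x)-t_r)\quad\text{for all }x\in\operatorname{dom}g.$$

Taking $x=x^r$ shows that $g(x^r)=t_r>0$. Hence $x^r$ minimizes $\mu_rg-\psi_r$. The sum rule gives
$$d_*\big(v,\ \theta_r\,\partial g^{1/N}(x^r)\big)\le\eta.$$
Since $x^r\to0$, we obtain $d_*(v/\theta,\Omega)\le\eta/\theta$. Letting $\eta\downarrow0$ proves that $v\in\Omega$.

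*Step 3: formula (11).* By (9) and (10), every $v\in\Omega$ has $\|v\|_*\ge1/\kappa$. Conversely, let $y\in M_I\setminus R_I$. Choose $v\in R_I^\circ$ with $\|v\|_*=1$ and $v'y=d(y,R_I)$. Then $v/h_I(v)$ belongs to $\Omega$ and has norm at most $1/d(y,R_I)$. Now apply (8). ∎

In several cases the family $\mathcal A$ can be dispensed with.

**Corollary 2.** *Suppose that the functions $f_j$, $j\in T\setminus E$, are affine, or that the restrictions of their gradients $a_j$ to $L$ are linearly independent. Then*
$$\Omega=\{v: h_T(v)=1\},\qquad\kappa=\sup_{y\in M_T}d(y,R_T).$$
*This applies when $\bar x\in\operatorname{ri}F$, and in particular when $F=\{\bar x\}$.*

*Proof.* Let $I\in\mathcal A$. Under either hypothesis there is $z\in L$ with $a_j'z=0$ on $I\setminus E$ and $a_j'z<0$ on $T\setminus I$. Thus $\pm z\in R_I$, and each $y\in M_I$ satisfies $y+\lambda z\in M_T$ for large $\lambda$. It follows that $h_I=h_T$ on $R_I^\circ$, and that $d(y,R_I)\le d(y+\lambda z,R_T)$. Apply (8) and (10).

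Finally, $0\in\operatorname{ri}F$ forces $L\subset C$, so that $E=T$. ∎

For a fully perturbed linear system, $N=1$ and $M_T=\{y: a_i'y\le1,\ i\in T\}$. By linear programming duality, $\{h_T=1\}$ is the union over $y\in M_T$ of the faces $\operatorname{conv}\{a_i: i\in T,\ a_i'y=1\}$. We recover the formulas of [5, 6].

**Example 1 (revisited).** Use the Euclidean norm. In coordinates, the model is
$$K=\{u:\ u_1^2\le1,\ u_2^2\le u_1,\ u_3^6\le-u_2\}.$$
Hence $\operatorname{clm}_{1/24}\mathcal F(0,0)=1$ and $\Omega=\{v:|v_3|=1\}$.

If $x_2^6$ is replaced by $x_2^4$, the type remains $24$. The first model inequality becomes $u_1^2+u_2^4\le1$, and the modulus becomes $2^{-1/24}$.

**Example 2.** For an even integer $e\ge2$, consider at the origin of Euclidean $\mathbb R^3$
$$x_1^2\le0,\qquad x_2-x_1+x_3^e\le0,\qquad x_2\le0.$$
Here $N=2$, $L=\{x_1=0\}$, $M=[-1,1]\times\{(0,0)\}$ and $\mathcal A=\{\{1\},\{1,2\},T\}$. For $v_2\ge0=v_3$,
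$$h_{\{1,2\}}(v)=|v_1+v_2|,\qquad h_T(v)=\max\{0,v_1,-v_1-v_2\}.$$
Thus $\Omega$ consists of those $v$ in this half-plane for which $v_1+v_2=-1$ or $v_1\le1\le v_1+v_2$. The modulus is $\sqrt2$.

Deleting the term $x_3^e$ removes $\{1,2\}$ from $\mathcal A$ and lowers the modulus to $1$. Since $e$ is arbitrary, no fixed number of derivatives at $\bar x$ can replace $\mathcal A$ in (8).

**Remark 2.** The same phenomenon occurs at order one. The systems $\{x_1\le0,\ x_1/2\le0\}$ and $\{x_1\le0,\ x_1/2+x_2^4\le0\}$ have identical first and second derivatives at $0$. By (8), their Euclidean moduli are $1$ and $2$. A second-order formula such as [4, Theorem 3.5] therefore requires an additional hypothesis.

## 6. Optimal set mapping

Let $f_0:\mathbb R^n\to\mathbb R$ be convex, and consider
$$\mathcal S(c):=\operatorname{argmin}\{f_0(x)+c'x:\ x\in\mathcal F(\bar b)\},$$
with $c$ measured in $\|\cdot\|_*$. Fix $\bar x\in\mathcal S(\bar c)$, which may now be an interior feasible point. We assume that $f_0,\dots,f_m$ are analytic near $\bar x$, and that the nominal objective is not constant on the feasible set near $\bar x$. Neither uniqueness nor the existence of multipliers is required.

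By Lemmas 2(i) and 3(ii), the feasible set is described near $\bar x$, within its affine hull, by constraints that have a Slater point. We work in that affine hull and leave those constraints unperturbed. To them we add the single perturbed constraint
$$g_0(x):=f_0(x)+\bar c'x-f_0(\bar x)-\bar c'\bar x\le0.$$
Let $N$ and $\kappa$ be given by Definition 2 and (8) for this system.

**Theorem 3.** *The objective has exact growth order $N$:*
$$\liminf_{x\to\bar x,\ x\in\mathcal F(\bar b)\setminus\mathcal S(\bar c)}\frac{g_0(x)}{d(x,\mathcal S(\bar c))^N}=\kappa^{-N}.$$
*If $N=1$, then $x\in\mathcal S(\bar c)$ for every $(c,x)\in\operatorname{gph}\mathcal S$ near $(\bar c,\bar x)$. If $N>1$, the best order of calmness of $\mathcal S$ at $(\bar c,\bar x)$ is $1/(N-1)$, and*
$$\operatorname{clm}_{1/(N-1)}\mathcal S(\bar c,\bar x)=\big(\kappa^N/N\big)^{1/(N-1)}.\tag{14}$$

*Proof.* Restricting $c$ to the direction space of the affine hull does not change the modulus, because linear forms extend with the same norm. Near $\bar x$, the function $g$ of the new system equals $g_0$ on $\mathcal F(\bar b)$ and $+\infty$ elsewhere. The growth statement is therefore Theorem 1. Moreover, for $x$ near $\bar x$, we have $x\in\mathcal S(c)$ if and only if $\bar c-c\in\partial g(x)$.

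As $x\to\bar x$ with $x\in\mathcal S(c)\setminus\mathcal S(\bar c)$, Theorems 1 and 2 give
$$d(x,\mathcal S(\bar c))\le(\kappa+o(1))\,g(x)^{1/N},\qquad\|c-\bar c\|_*\ge(N/\kappa-o(1))\,g(x)^{(N-1)/N}.$$
This proves the assertion for $N=1$, and "$\le$" in (14).

For the reverse inequality, choose $v\in\Omega$ with $\|v\|_*=1/\kappa$. Take $x^r$, $v^r$ and $\rho_r$ as in Step 1 of the proof of Theorem 2, and set $c^r:=\bar c-N\rho_r^{N-1}v^r$. Then $c^r\to\bar c$ and $x^r\in\mathcal S(c^r)$. By (13),
$$\lim_r\frac{d(x^r,\mathcal S(\bar c))^{N-1}}{\|c^r-\bar c\|_*}\ge\frac{\kappa^N}N.\qquad∎$$

**Remark 3.** Theorem 3 keeps $b$ fixed. When $b$ also varies, the best order need not be the reciprocal of an integer. On $x_2>-1$, minimize $x_1^2+x_2^2+c'x$ subject to
$$-x_1\le b_1,\qquad \frac{x_1^2}{1+x_2}+x_2^4\le b_2.$$
Put $t:=\max\{-b_1,0\}$. Subject to the first constraint, the second constraint function has the unique minimizer $(t,\xi)$, where $4\xi^3(1+\xi)^2=t^2$. This point is feasible whenever the problem is feasible, and it is the only feasible point for a suitable $b_2\in[0,t^2]$. The best order at the origin is therefore $2/3$. We do not determine the order under simultaneous perturbations in general.
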